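# Cross-Fitting Without Stability: All Limit Laws and a General Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal approximations for cross-fitting typically restrict how strongly the fitted model may react to one observation. I determine all limit laws of two-fold cross-fitting for arbitrary learners, assuming only that the squared standardized score is uniformly integrable. The limits form an explicit family of Gaussian mixtures, and every member of the family occurs. From this description I derive a central limit theorem with no stability condition. It strictly contains the two-fold theorem of Fava (2026), and its conditions are necessary when independent fits have asymptotically orthogonal scores. I also show that Fava's stability rate is sharp under his locality condition, construct confidence intervals that survive arbitrary tuning among finitely many such learners, and prove a conditional central limit theorem for any fixed number of folds.

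## 1 Introduction

In cross-fitting, each fold trains a model and also evaluates the model trained elsewhere. Every fold-level estimator is approximately normal on its own, but inference on their average needs their joint law. Under strong algorithmic stability the folds are asymptotically independent (Bayle et al., 2020; Austern and Zhou, 2025; Lei, 2025). Fava (2026) allows a nonvanishing correlation between folds. His central limit theorem (CLT) assumes a bounded $p$-th moment for some $p>2$, a locality condition, and a mean-square stability coefficient satisfying $n^{1/(2-2/p)}\gamma_n\to0$.

I make two contributions. First, I remove both stability and locality, weaken the moment bound to uniform integrability, and find exactly which joint laws can appear in the limit. Second, I give conditions for a normal limit that involve no stability and are strictly weaker than Fava's.

A simple example shows what such a theory must cover. Let the observations be standard Gaussian vectors in $\mathbb R^D$, and let $X_1,X_2$ be the normalized sums of the two folds. An analyst learns the sign of each coordinate on one fold and evaluates these signs on the other:
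$$
S_1=D^{-1/2}\langle \operatorname{sign}X_1,X_2\rangle,\qquad S_2=D^{-1/2}\langle \operatorname{sign}X_2,X_1\rangle .
$$
If $D=1$, the two statistics share their sign, and their sum is not normal. If $D\to\infty$, they are asymptotically jointly normal with correlation $2/\pi$, although the learner is too unstable for the theorems above. If the analyst also lets each fold choose which coordinates to use, the correlation can be random in the limit. I show that bilinear terms and Gaussian terms with a random covariance account for every learner.

The closest results on non-normal limits assume finite-dimensional structure. He and Yan (2026) treat scores determined by finitely many asymptotically linear coefficients, and they discuss Gaussian examples like the one above. Xu, Zheng and Yang (2026) treat losses approximated by a finite-dimensional profile. For unrestricted learners, Du et al. (2026) obtain worst-case bounds on mean squared error and coverage. To my knowledge, the set of limit laws for unrestricted learners has not been described before.

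My proofs borrow from two other literatures. Separating a few leading eigendirections from a diffuse Gaussian remainder is familiar from the limit theory of quadratic forms and polynomials (Nourdin and Poly, 2012; Bhattacharya et al., 2022; Herry, Malicet and Poly, 2024). A learner need not resemble a polynomial, so I handle the remainder with tools from hypergraph limits. These are the ultraproduct method of Elek and Szegedy (2012), which is closely related to exchangeable arrays (Aldous, 1981), and the box-norm inequality of Gowers (2007). The main step cuts each fold into blocks and splits the fitted score into parts attached to sets of blocks. However unstable the learner is, its instability enters only through coefficients that can be conditioned on.

Section 2 fixes notation, Section 3 states the main results, and Section 4 applies them to inference. Section 5 concludes. Appendix A treats $K$ folds, and Appendix B contains the proofs.

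## 2 Setting and Notation

I use the framework of Fava (2026). Let $W_1,\dots,W_n$ be i.i.d. with law $P$ on a standard Borel space, with $n=2m$. The folds $\mathsf s_1,\mathsf s_2$ have size $m$ and contain the data $\mathcal D_1,\mathcal D_2$. A measurable learner $\mathcal A$ produces models $\hat\eta_k=\mathcal A(\mathcal D_k)$, which are evaluated by a jointly measurable score $f_\eta(w)$. The estimator and its target are
$$
\hat\theta=\frac1n\sum_{k=1}^2\sum_{i\notin\mathsf s_k}f_{\hat\eta_k}(W_i),\qquad \theta=\frac12\sum_{k=1}^2Pf_{\hat\eta_k}.
$$
The law, the learner and the score may change with $n$. The learner need not be permutation invariant.

Let $H$ be the space of mean-zero functions in $L^2(P)$. I write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of any Hilbert space. Suppose that $\sigma_k^2=P(f_{\hat\eta_k}-Pf_{\hat\eta_k})^2\in(0,\infty)$ almost surely, and define
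$$
F_k=\frac{f_{\hat\eta_k}-Pf_{\hat\eta_k}}{\sigma_k},\qquad \mathbb G_kg=\frac1{\sqrt m}\sum_{i\in\mathsf s_k}g(W_i).
$$
Thus $F_1,F_2$ are i.i.d. random unit vectors in $H$. The statistics of interest are
$$
S_1=\mathbb G_2F_1,\qquad S_2=\mathbb G_1F_2,\qquad \rho_n=\mathbb E[S_1S_2],\qquad T_n=\frac{S_1+S_2}{\sqrt{2(1+\rho_n)}}.
$$

The operator $\Sigma=\mathbb E[F_1\otimes F_1]$ has trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and $\psi_1,\psi_2,\dots$ orthonormal eigenfunctions, with $\psi_j=0$ if $\lambda_j=0$. Let $\Pi_d$ be the projection onto the span of $\psi_1,\dots,\psi_d$.

I call the learner *diffuse* if $\lambda_1\to0$. Since $\mathbb E\langle F_1,F_2\rangle^2=\sum_j\lambda_j^2$, this means that two independent fits have asymptotically orthogonal scores. Finally, $W\sim P$ denotes an independent draw, $\mathcal L$ a law, and $d_{BL}$ the bounded Lipschitz distance.

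In the next two examples $P$ is standard Gaussian, $f_\eta(w)=\langle\eta,w\rangle$, and $X_k=m^{-1/2}\sum_{i\in\mathsf s_k}W_i$.

**Example 1 (Learned signs).** Let $\hat\eta_k=D^{-1/2}\operatorname{sign}X_k\in\mathbb R^D$ with $D\to\infty$. Then $\lambda_1=1/D$. The classical CLT across coordinates shows that $(S_1,S_2)$ is asymptotically normal with correlation $2/\pi$.

**Example 2 (Tuning).** Take two groups of $D\to\infty$ coordinates and one extra coordinate. The learner selects a group by the sign of the extra coordinate of $X_k$, and applies Example 1 within that group. It is diffuse. The limit is an equal mixture of normal laws with correlations $2/\pi$ and $0$, according to whether the folds select the same group.

## 3 Limit Laws and a CLT for Two-Fold Cross-Fitting

I first describe all limit laws. I then give conditions for normality and compare them with those of Fava (2026).

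**Assumption 1 (Integrability).** The variables $F_1(W)^2$ are uniformly integrable over $n$.

Call a random element $(\xi,\Phi,A,B)$ *admissible* if $\xi$ is a sequence of i.i.d. standard normal variables and $\Phi,A,B$ take values in $\ell^2$, with
$$
\|\Phi\|^2+\|A\|^2+\|B\|^2=1 .
$$
The four components may depend on each other in any way. Take two independent copies, indexed by $k=1,2$, and two further independent standard normal sequences $\zeta,\zeta'$. Define
$$
\begin{aligned}
S_1^*&=\langle\Phi_1,\xi_2\rangle+\langle A_1,\zeta\rangle+\langle B_1,\zeta'\rangle,\\
S_2^*&=\langle\Phi_2,\xi_1\rangle+\langle A_2,\zeta\rangle-\langle B_2,\zeta'\rangle .
\end{aligned}\tag{1}
$$
Each pairing is an almost surely convergent series, because its two arguments are independent.

**Theorem 1 (All Limit Laws).**

*(a) Under Assumption 1, $(S_1,S_2)$ is tight, and each of its subsequential limit laws has the form (1) for some admissible $(\xi,\Phi,A,B)$.*

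*(b) Conversely, every law of the form (1) is the limit law of $(S_1,S_2)$ for some permutation-invariant learner with $F_1(W)\sim\mathcal N(0,1)$ for every $n$.*

Apart from one coordinate that collects independent noise, $\Phi_k$ is the limit of the loadings $\langle F_k,\psi_j\rangle$, and $\xi_k$ is the limit of the fold means $\mathbb G_k\psi_j$. The first term in (1) is therefore an infinite-dimensional version of the parametric limits in He and Yan (2026) and Xu, Zheng and Yang (2026). Given the two admissible elements, the remaining terms are jointly Gaussian, with covariance
$$
R=\langle A_1,A_2\rangle-\langle B_1,B_2\rangle .
$$
Normality can thus fail in only two ways. The loadings $\Phi_k$ may depend on $\xi_k$, as for a single learned sign. Or $R$ may be random, as in Example 2.

The next assumption excludes these two possibilities. Define
$$
N_1^d=\mathbb G_2(F_1-\Pi_dF_1),\qquad N_2^d=\mathbb G_1(F_2-\Pi_dF_2),
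$$
$$
\kappa_{n,d}=\sup_{|u|\le1,\ |v|\le1}\left|\operatorname{Cov}\big(N_1^dN_2^d,\ u(\mathcal D_1)v(\mathcal D_2)\big)\right| .
$$

**Assumption 2.**

(i) (No feedback). For every $d$, the vectors $(\langle F_1,\psi_j\rangle)_{j\le d}$ and $(\lambda_j^{1/2}\mathbb G_1\psi_j)_{j\le d}$ are independent under every subsequential limit of their joint law.

(ii) (Homogeneous correlation). $\lim_{d\to\infty}\limsup_{n\to\infty}\kappa_{n,d}=0$.

Neither condition refers to the effect of replacing an observation. Condition (i) holds automatically for diffuse learners, since both vectors then vanish.

**Theorem 2 (CLT Without Stability).** *Let Assumption 1 hold.*

*(a) Under Assumption 2,*
$$
d_{BL}\left(\mathcal L(S_1,S_2),\ \mathcal N\left(0,\begin{pmatrix}1&\rho_n\\ \rho_n&1\end{pmatrix}\right)\right)\to0 .
$$
*In particular, $T_n\leadsto\mathcal N(0,1)$ if $\liminf\rho_n>-1$.*

*(b) Suppose the learner is diffuse and $\liminf\rho_n>-1$. Then $T_n\leadsto\mathcal N(0,1)$ if and only if Assumption 2 holds. It suffices that $\limsup\mathbb E T_n^4\le3$.*

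The last statement is a fourth moment theorem in the spirit of Nualart and Peccati (2005), without any polynomial structure.

To compare with Fava (2026), suppose that the learner is permutation invariant and that $1,2\in\mathsf s_1$. Let $F_1'$ be the standardized score refitted after replacing $W_1$ by an independent copy, and let $\mathcal D_{-i}$ be the sample without $W_i$. Put
$$
\gamma_n=\mathbb E\|F_1-F_1'\|^2,\qquad r_i=m\operatorname{Cov}(S_1,S_2\mid\mathcal D_{-i}).
$$
Fava's Theorem 1 states that $T_n\leadsto\mathcal N(0,1)$ if $\liminf\rho_n>-1$ and, for some $p\in(2,\infty]$,
$$
\|F_1(W)\|_{L^p}=O(1),\qquad n^{1/(2-2/p)}\gamma_n\to0,\qquad \operatorname{Cov}(r_1,r_2)\to0. \tag{2}
$$

**Theorem 3 (Comparison With Stability and Locality).**

*(a) For a permutation-invariant learner, (2) implies Assumptions 1 and 2.*

*(b) For every $p\in(2,\infty]$ and $\delta>0$, there is a permutation-invariant learner with $\|F_1(W)\|_{L^p}=O(1)$, $r_i\equiv0$, $\rho_n=0$ and $\limsup n^{1/(2-2/p)}\gamma_n\le\delta$, for which $T_n$ has a non-normal limit.*

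By part (a), Theorem 2 contains Fava's theorem. By part (b), his stability rate cannot be relaxed for any $p$ while his locality condition is kept. Removing stability therefore requires a different condition.

**Remark 1 (The inclusion is strict).** In Example 1, $\gamma_n=(4/\pi)\arccos(1-1/m)$, so $\sqrt n\,\gamma_n\to8/\pi$ and (2) fails for every $p$. Assumption 2 holds by Theorem 2(b).

The stability coefficient need not even tend to zero. Add two coordinates $w',w''$ to that example, and use the score
$$
2^{-1/2}\Big\{D^{-1/2}\langle\operatorname{sign}X_k,w\rangle+w'\prod_{i\in\mathsf s_k}\operatorname{sign}W_i''\Big\}.
$$
Now $\gamma_n\ge1$. The only nonvanishing eigenvalue belongs to $\psi_1=w'$, whose loading is independent of $\mathbb G_1\psi_1$. The residual statistics are those of Example 1 times $2^{-1/2}$. Hence Assumption 2 holds, with $\rho_n=1/\pi$.

**Remark 2 (Necessity).** For learners that are not diffuse, Assumption 2 need not be necessary. In one dimension, $\hat\eta_k=\operatorname{sign}(|X_k|-1)$ violates condition (i), yet $S_1,S_2$ are independent standard normal variables. Theorem 1 covers such cases.

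## 4 Inference

Let $\hat\sigma_k^2$ be the sample variance of $f_{\hat\eta_k}$ on its test fold. For $r\in[-1,1]$ and $\alpha\in(0,1)$, consider the interval of Fava (2026) with correlation $r$:
$$
\mathrm{CI}(r)=\left[\hat\theta\pm z_{1-\alpha/2}\sqrt{\frac{\hat\sigma_1^2+\hat\sigma_2^2+2r\hat\sigma_1\hat\sigma_2}{2n}}\right].
$$

**Theorem 4 (Coverage).** *Let Assumption 1 hold.*

*(a) Suppose that Assumption 2 holds, $\liminf\rho_n>-1$, and $\hat\rho_n\in[-1,1]$ satisfies $\hat\rho_n-\rho_n\to_p0$. If the learner is diffuse, or if $\sigma_1/\sigma_2\to_p1$, then $\mathbb P(\theta\in\mathrm{CI}(\hat\rho_n))\to1-\alpha$.*

*(b) For every diffuse learner, $\liminf\mathbb P(\theta\in\mathrm{CI}(1))\ge1-\alpha$. No constant $r<1$ has this property.*

Fava (2026, Section 4) proposes a resampling estimator of $\rho_n$, and part (a) applies whenever it is consistent.

Part (b) needs neither an estimator of $\rho_n$ nor a normal limit. It also survives tuning. If a learner selects one of a fixed number of diffuse learners by any rule, its operator $\Sigma$ is dominated by the sum of theirs, so it is diffuse. At the 95% level, the half-width of $\mathrm{CI}(1)$ is at most $1.96\sqrt2$ naive standard errors. For comparison, the two-fold interval of Du et al. (2026), which does not require diffuseness, uses $2.363\sqrt2$.

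## 5 Conclusion

Under uniform integrability alone, the limit laws of two-fold cross-fitting are exactly those in (1). Excluding the two sources of non-normality in that formula gives a CLT that needs no stability. The arguments are qualitative and give no rate of convergence. For more than two folds I prove only the conditional normality result below, and I do not treat a growing number of folds.

## Appendix A. Extension to $K$-Fold Cross-Fitting

Fix $K\ge2$ folds of size $m=n/K$. Let $F_{-k}$ be the standardized score trained outside fold $k$, so that $\|F_{-k}\|=1$. Put
$$
S_k=m^{-1/2}\sum_{i\in\mathsf s_k}F_{-k}(W_i),\qquad S=(S_1,\dots,S_K).
$$
For $K=2$ this is the pair of Section 2 in reverse order. The next result says that $S$ is nearly Gaussian once a bounded amount of information about each training sample is revealed.

**Theorem A.1 (Conditional CLT for Every Learner).** *Suppose the variables $F_{-k}(W)^2$ are uniformly integrable. For every $\epsilon>0$ there is $M<\infty$ with the following property. For all large $n$, there are labels $\tau_k\in\{1,\dots,M\}$, each a function of the data outside fold $k$, and possibly degenerate Gaussian laws $\mathcal N_t$, $t\in\{1,\dots,M\}^K$, such that*
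$$
\mathbb E\,d_{BL}\big(\mathcal L(S\mid\tau),\mathcal N_\tau\big)\le\epsilon,\qquad \tau=(\tau_1,\dots,\tau_K).
$$

The proof is in Section B.2.

## Appendix B. Proofs

### B.1 Auxiliary Results

**Ultralimits.** Fix a free ultrafilter $\mathcal U$ on the sample sizes. Except in the explicit constructions, limits in $n$ are taken along $\mathcal U$. Uniform integrability then means $\lim_{C\to\infty}\lim_{\mathcal U}\mathbb E[|X_n|1\{|X_n|>C\}]=0$. The $\limsup$ of a bounded sequence is the largest of its limits along free ultrafilters.

Partition the sample into a fixed finite set $\mathcal J$ of blocks whose sizes tend to infinity. Equip the ultraproduct of the sample spaces with its Loeb measure; this space does not depend on the partition. For $e\subseteq\mathcal J$, let $\mathcal F_e$ be generated by the null sets and the ultraproducts of events that depend only on the blocks in $e$. I use two standard facts (Loeb, 1975; see also Elek and Szegedy, 2012).

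- A tight sequence of random vectors has an almost surely finite ultralimit, whose law is the weak limit of their laws. Expectations converge under uniform integrability.
- Every bounded $\mathcal F_e$-measurable variable has a *lift*. That is, it is almost surely the ultralimit of functions of the blocks in $e$ with the same bound. A finite range can also be preserved.

An ultralimit carries the same symbol as its sequence. The first lemma is a form of the independence property of Elek and Szegedy (2012).

**Lemma B.1.** *If $X$ is bounded and $\mathcal F_E$-measurable, and $e_1,\dots,e_r\subseteq\mathcal J$, then*
$$
\mathbb E\Big[X\Bigm|\bigvee_t\mathcal F_{e_t}\Big]=\mathbb E\Big[X\Bigm|\bigvee_t\mathcal F_{e_t\cap E}\Big].
$$

*Proof.* After subtracting the right side from $X$, we may assume it is zero. Suppose $\mathbb E[X\prod_tu_t]\ne0$ for bounded $\mathcal F_{e_t}$-measurable $u_t$, and lift all these variables. For each $n$, freeze the blocks outside $E$ at values for which the expectation is at least as large in absolute value. The frozen $u_t$ have $\mathcal F_{e_t\cap E}$-measurable ultralimits, which is a contradiction. ∎

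**Fields.** A *field on $e$* is a sequence $G=(G_n)$ of random elements of $H$ that depend only on the blocks in $e$, with $G_n(W)^2$ uniformly integrable. Modulo null sequences, these fields form a Hilbert space $\mathcal V_e$ with squared norm $\lim\mathbb E\|G_n\|^2$. Indeed, truncation and recentering show that $\mathcal V_e$ is the closure of the uniformly bounded sequences in the ultraproduct of the corresponding $L^2$ spaces.

For two fields, $\langle G,G'\rangle$ denotes the random variable $\lim\langle G_n,G_n'\rangle$, and $\|G\|^2=\langle G,G\rangle$. The mean of $\langle G,G'\rangle$ is their Hilbert inner product. Bounded $\mathcal F_e$-measurable variables multiply fields on $e$ through their lifts.

For a block $j\notin e$, let $\mathbb G_jG$ be the ultralimit of $|j|^{-1/2}\sum_{i\in j}G_n(W_i)$, and let $\mathbb E_j$ integrate over block $j$. Then
$$
\mathbb E_j\,e^{\mathrm i\mathbb G_jG_n}-e^{-\|G_n\|^2/2}\to0\quad\text{in probability}. \tag{B.1}
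$$
For uniformly bounded fields this follows by Taylor expansion, and the general case follows by approximation. Hence $\mathbb G_jG\sim\mathcal N(0,\|G\|^2)$ given $\mathcal F_{\mathcal J\setminus j}$. In particular, $\mathbb G_j$ is an isometry into $L^2$. Since second moments converge, $(\mathbb G_jG_n)^2$ is uniformly integrable.

Call $G\in\mathcal V_e$ *pure on $e$* if $\langle G,G'\rangle=0$ almost surely for every field $G'$ on a proper subset of $e$. For $e\subseteq e^*$, let $\mathcal M_{e^*,e}$ be the closed span of the products $cG$, where $G$ is pure on $e$ and $c$ is bounded and $\mathcal F_{e^*}$-measurable. Finally, put
$$
\mathcal G_E=\bigvee_{i\in E}\mathcal F_{\mathcal J\setminus i}.
$$

**Lemma B.2 (Block Decomposition).**

*(a) $\mathcal V_{e^*}=\bigoplus_{e\subseteq e^*}\mathcal M_{e^*,e}$, and $\langle G,G'\rangle=0$ almost surely for fields in different summands.*

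*(b) Let $G\in\mathcal M_{e^*,e}$, $j\notin e^*$ and $E=e\cup\{j\}$. Then $\mathbb G_jG$ is $\mathcal F_{e^*}\vee\mathcal F_E$-measurable, and its law given $\mathcal G_E$ is $\mathcal N(0,\|G\|^2)$.*

*Proof.* (a) Let $G$ be pure on $e$, and let $G'$ be a field on a set $e'$ that does not contain $e$. I claim that
$$
\mathbb E|\langle G_n,G_n'\rangle|\to0. \tag{B.2}
$$
By approximation, assume that $G'$ is uniformly bounded. Freeze the blocks in $e'\setminus e$ at values that do not decrease this expectation. The frozen $G'$ is a field on the proper subset $e\cap e'$ of $e$, so purity gives (B.2). Of two distinct sets, one does not contain the other. This proves the orthogonality.

To see that the summands span, use induction on $|e^*|$. Every field on the empty set is pure. By the induction hypothesis, $\bigoplus_{e\subsetneq e^*}\mathcal M_{e^*,e}$ contains $cG'$ for every field $G'$ on a proper subset of $e^*$ and every bounded $\mathcal F_{e^*}$-measurable $c$. If $G\in\mathcal V_{e^*}$ is orthogonal to this sum, the choice $c=\operatorname{sign}\langle G,G'\rangle$ shows that $G$ is pure on $e^*$.

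(b) First let $G$ be pure on $e$. Fix $t\in\mathbb R$, and put
$$
\chi_n=e^{\mathrm it\mathbb G_jG_n}-e^{-t^2\|G_n\|^2/2}.
$$
It suffices to show that $\mathbb E[\chi_n\prod_{i\in E}u_{i,n}]\to0$ whenever $|u_{i,n}|\le1$ and $u_{i,n}$ does not depend on block $i$.

Take two independent copies of each block in $e$. For $\omega\in\{0,1\}^e$, let $G_n^\omega$ and $\chi_n^\omega$ be computed from the copies selected by $\omega$, with $\chi_n^\omega$ conjugated when $\omega$ has odd weight. Condition on the blocks outside $E$, and apply Cauchy–Schwarz once for each block in $E$. This gives the box-norm inequality
$$
\Big|\mathbb E\Big[\chi_n\prod_{i\in E}u_{i,n}\Big]\Big|^{2^{|E|}}\le\mathbb E\Big|\mathbb E_j\prod_{\omega}\chi_n^\omega\Big|^2 .
$$
By (B.2), applied to the enlarged collection of blocks, the fields $G^\omega$ are pairwise orthogonal almost surely. Expand the product and apply (B.1) to each term. Up to $o_p(1)$, each term has $\mathbb E_j$-expectation $\pm\prod_\omega e^{-t^2\|G_n^\omega\|^2/2}$, and the signs sum to zero. The right side therefore vanishes.

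Pure fields on $e$ form a vector space. By the Cramér–Wold device, their images under $\mathbb G_j$ are jointly Gaussian given $\mathcal G_E$, with covariances $\langle G,G'\rangle$. The coefficients $c$ are measurable with respect to $\mathcal F_{e^*}\subseteq\mathcal F_{\mathcal J\setminus j}\subseteq\mathcal G_E$. Both assertions therefore hold for finite sums of products $cG$, and they pass to $L^2$ limits. ∎

### B.2 Conditional Normality

The next result underlies the limit theorems. I use the notation and hypothesis of Appendix A. Let $\mathcal B$ be the join of the $K$ sigma-fields $\mathcal F_e$ that correspond to the training samples. In the ultraproduct, $\mathcal B$ is generally much smaller than the sigma-field of the whole sample.

**Theorem B.1.** *Given $\mathcal B$, the ultralimit $S$ is Gaussian.*

*Proof.* **Step 1. A martingale decomposition.** Cut fold $k$ into a set $J_k$ of $L$ blocks whose sizes differ by at most one. Then $\mathcal B=\bigvee_k\mathcal F_{\mathcal J\setminus J_k}$ for every $L$. By Lemma B.2(a),
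$$
F_{-k}=\sum_{e\subseteq\mathcal J\setminus J_k}F_{k,e},\qquad w_{k,e}=\|F_{k,e}\|^2,\qquad\sum_ew_{k,e}=1,
$$
where the weights $w_{k,e}$ are $\mathcal B$-measurable. For $E\subseteq\mathcal J$, set
$$
Z_{k,E}=L^{-1/2}\,\mathbb G_jF_{k,E\setminus j}\quad\text{if }E\cap J_k=\{j\},
$$
and $Z_{k,E}=0$ otherwise. Then $S_k=\sum_EZ_{k,E}$, and $Z_{k,E}$ is $\mathcal B\vee\mathcal F_E$-measurable.

Call $E$ *full* if it meets every fold. If $E$ is not full, $Z_{k,E}$ is $\mathcal B$-measurable. If $E$ is full, then $\mathcal G_E$ contains $\mathcal B$, and it contains $\mathcal F_{E'}$ for every $E'\ne E$ with $|E'|\le|E|$.

Order the full sets by size, breaking ties arbitrarily. By Lemma B.2(b), the vectors $(Z_{k,E})_{k\le K}$ are martingale differences given $\mathcal B$. Their sum is $S-\mathbb E[S\mid\mathcal B]$, and
$$
\sum_{E\text{ full}}\mathbb E[Z_{k,E}^4\mid\mathcal B]\le\frac3{L^2}\sum_{j\in J_k}\sum_ew_{k,e}^2\le\frac3L. \tag{B.3}
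$$

**Step 2. Quadratic variation.** Put $Q_{kl}=\sum_{E\text{ full}}Z_{k,E}Z_{l,E}$. Its mean given $\mathcal B$ is $\operatorname{Cov}(S_k,S_l\mid\mathcal B)$, which does not depend on $L$.

Because $\mathbb E[Z_{k,E}^2\mid\mathcal G_E]$ is $\mathcal B$-measurable, the centered squares are also martingale differences. By (B.3), $\operatorname{Var}(Q_{kk}\mid\mathcal B)\le3/L$.

For $k\ne l$, write $Q_{kl}=\sum_{i\in J_k,\,j\in J_l}C_{ij}$, where $C_{ij}$ collects the full sets with $E\cap J_k=\{i\}$ and $E\cap J_l=\{j\}$. The variable $C_{ij}$ is measurable with respect to $\mathcal B\vee\mathcal F_{E_{ij}}$, where
$$
E_{ij}=\{i,j\}\cup\big(\mathcal J\setminus(J_k\cup J_l)\big).
$$
The intersection of two distinct sets $E_{ij}$ misses a fold. By Lemma B.1, the $C_{ij}$ are therefore pairwise independent given $\mathcal B$.

Let $p_j=\sum_{e\cap J_l=\{j\}}w_{k,e}$ and $q_i=\sum_{e\cap J_k=\{i\}}w_{l,e}$, so that $\sum_jp_j\le1$ and $\sum_iq_i\le1$. Summing over the sets $E$ in $C_{ij}$, the Minkowski and Cauchy–Schwarz inequalities give
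$$
\mathbb E[C_{ij}^2\mid\mathcal B]^{1/2}\le\frac{\sqrt3}L\sum_E\big(w_{k,E\setminus i}\,w_{l,E\setminus j}\big)^{1/2}\le\frac{\sqrt{3p_jq_i}}L .
$$
Hence $\operatorname{Var}(Q_{kl}\mid\mathcal B)\le3/L^2$.

**Step 3. Conclusion.** I use the martingale CLT of McLeish (1974). If a martingale difference array has largest term tending to zero in $L^2$, and sum of squares tending in probability to a constant $s^2$, then its sum converges in law to $\mathcal N(0,s^2)$.

Take a regular conditional law, given $\mathcal B$, of the countably many variables $Z_{k,E}$ for all $L$. By Steps 1 and 2, the CLT applies almost surely, as $L\to\infty$, to $\sum_ka_kZ_{k,E}$ for every $a\in\mathbb R^K$. The sum of this array is $a^\top(S-\mathbb E[S\mid\mathcal B])$ for every $L$. Its conditional law is therefore Gaussian. ∎

*Proof of Theorem A.1.* Suppose the claim fails for some $\epsilon$. Then there are $n_1<n_2<\cdots$ such that $M$ labels do not suffice at sample size $n_M$. Choose $\mathcal U$ to contain $\{n_M:M\ge1\}$.

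By Theorem B.1, $\mathcal L(S\mid\mathcal B)=\mathcal N(\mu,C)$. The pair $(\mu,C)$ is measurable with respect to countably many events from the $K$ training sigma-fields. By martingale convergence, there are finite-valued labels $\tau_k$, one for each training sigma-field, such that $\mathcal N_\tau=\mathcal N(\mathbb E[\mu\mid\tau],\mathbb E[C\mid\tau])$ is within $\epsilon/2$ of $\mathcal N(\mu,C)$ in expected distance. By convexity, $\mathbb E\,d_{BL}(\mathcal L(S\mid\tau),\mathcal N_\tau)\le\epsilon/2$.

Lift the labels. Since $(S,\tau)$ converges in law along $\mathcal U$, a fixed number of labels suffices for infinitely many $n_M$. This is a contradiction. ∎

### B.3 Proof of Theorem 1

Return to the notation of Section 2, with the two folds as blocks. Then $\mathcal F_1$ and $\mathcal F_2$ are independent, and $\mathcal B=\mathcal F_1\vee\mathcal F_2$.

Let $I=\{j:\lim\lambda_j>0\}$. The eigenvalue equation and Cauchy–Schwarz give $\psi_j(w)^2\le\lambda_j^{-1}\mathbb E[F_1(w)^2]$, so $\psi_j$ is a field on the empty set for $j\in I$. Define the ultralimits
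$$
\Phi_k=(\langle F_k,\psi_j\rangle)_{j\in I},\qquad \xi_k=(\mathbb G_k\psi_j)_{j\in I}.
$$
By (B.1), the entries of $\xi_k$ are i.i.d. standard normal. Also, $\mathbb E[\Phi_{kj}\Phi_{kl}]=\lambda_j1\{j=l\}$.

**Lemma B.3 (Conditional Moments).** *There are $\mathcal F_k$-measurable $A_k,B_k\in\ell^2$ such that $(\xi_k,\Phi_k,A_k,B_k)$, $k=1,2$, are i.i.d. and $\|\Phi_k\|^2+\|A_k\|^2+\|B_k\|^2\le1$. Given $\mathcal B$, the pair $(S_1,S_2)$ is Gaussian with means*
$$
\mu_1=\langle\Phi_1,\xi_2\rangle,\qquad\mu_2=\langle\Phi_2,\xi_1\rangle,
$$
*variances $1-\|\Phi_k\|^2$, and covariance $R=\langle A_1,A_2\rangle-\langle B_1,B_2\rangle$.*

*Proof.* **Step 1. Means and variances.** Let $F_k^\perp=F_k-\sum_{j\in I}\Phi_{kj}\psi_j$. For $j\notin I$, the sequence $\langle F_k,\psi_j\rangle\psi_j$ is null. Hence $F_k^\perp$ is the limit of the fields $F_k-\Pi_dF_k$ as $d\to\infty$. Since $\lambda_{d+1}\le1/d$,
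$$
\|\mathbb E[F_k^\perp\otimes F_k^\perp]\|_{\mathrm{op}}\to0. \tag{B.4}
$$
In particular, $F_k^\perp$ is pure on fold $k$. By Lemma B.2(b), $N_k=S_k-\mu_k=\mathbb G_{3-k}F_k^\perp$ has law $\mathcal N(0,1-\|\Phi_k\|^2)$ given $\mathcal B$. Theorem B.1 gives joint normality. It remains to identify $R=\mathbb E[N_1N_2\mid\mathcal B]$.

**Step 2. A kernel formula.** Represent $F_1^\perp$ and $F_2^\perp$ by the same function of the respective fold. For a uniformly bounded sequence $u$ of functions of a fold, define
$$
M^u(w,x)=\frac1{\sqrt m}\sum_{i\in\mathsf s_1}\Big\{\mathbb E[u(\mathcal D_1)F_1^\perp(w)\mid W_i=x]-\mathbb E[u(\mathcal D_1)F_1^\perp(w)]\Big\}.
$$
For $U\in L^2(P\times P)$, put $U^\top(w,x)=U(x,w)$ and
$$
\mathbb G_1U=m^{-1/2}\sum_{i\in\mathsf s_1}\{U(\cdot,W_i)-\mathbb EU(\cdot,W_i)\}.
$$
Then
$$
\langle M^u,U\rangle=\mathbb E[u\langle F_1^\perp,\mathbb G_1U\rangle],\qquad \|M^u(w,\cdot)\|^2\le\mathbb E[u^2F_1^\perp(w)^2]. \tag{B.5}
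$$
The inequality follows from Cauchy–Schwarz, since $\langle M^u(w,\cdot),g\rangle=\mathbb E[uF_1^\perp(w)\mathbb G_1g]$ for $g\in H$. Taking $U$ of rank one in (B.5) and using (B.4) gives $\|M^u\|_{\mathrm{op}}\to0$.

Expand $N_1N_2$ as a double sum, and condition each term on its two evaluation points. This gives
$$
\mathbb E[u(\mathcal D_1)v(\mathcal D_2)N_1N_2]=\langle M^u,(M^v)^\top\rangle. \tag{B.6}
$$
The centering terms in $M^u$ and $M^v$ contribute nothing, because $PF_k^\perp=0$.

**Step 3. Restriction to regular kernels.** In the Hilbert ultraproduct of $L^2(P\times P)$, let $\mathcal T$ consist of the sequences $U$ for which $\|U\|_{\mathrm{op}}\to0$ and both $\|U(W,\cdot)\|^2$ and $\|U(\cdot,W)\|^2$ are uniformly integrable. This is a closed subspace, invariant under transposition. Its orthogonal projection $\pi$ therefore commutes with transposition.

By (B.5), the truncation $M^{u,C}(w,x)=M^u(w,x)1\{\|M^u(\cdot,x)\|\le C\}$ lies in $\mathcal T$. It differs from $M^u$ only on a set of values $x$ of probability $O(C^{-2})$. Hence $\langle M^u-M^{u,C},U\rangle\to0$ as $C\to\infty$, whenever $\|U(\cdot,W)\|^2$ is uniformly integrable. This applies to $U=(M^v)^\top$ and to $U=\pi(M^v)^\top$. Consequently,
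$$
\langle M^u,(M^v)^\top\rangle=\lim_{C\to\infty}\langle M^{u,C},\pi(M^v)^\top\rangle=\langle\pi M^u,(\pi M^v)^\top\rangle. \tag{B.7}
$$

**Step 4. Factorization.** For $U\in\mathcal T$, we have $\|\mathbb G_1U\|^2\to\|U\|^2$ in probability. To see this, note that the centering vector has norm at most $\|U\|_{\mathrm{op}}$. The diagonal terms obey the weak law for uniformly integrable arrays. The off-diagonal sum has mean zero and variance at most $2\|U\|_{\mathrm{op}}^2\|U\|^2$.

It now follows from (B.5) that
$$
\|\pi M^u\|\le\mathbb E\big[|u|\,\|F_1^\perp\|\big]
$$
for every bounded $\mathcal F_1$-measurable $u$. A Hilbert-valued measure dominated by a finite scalar measure has a separably valued Bochner density (Diestel and Uhl, 1977). Thus $\pi M^u=\mathbb E[uV_1]$ for an $\mathcal F_1$-measurable $V_1\in\mathcal T$ with $\|V_1\|\le\|F_1^\perp\|$. Let $V_2$ be its image under exchange of the folds.

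By (B.6) and (B.7), $\mathbb E[uvR]=\mathbb E[uv\langle V_1,V_2^\top\rangle]$ for all $u,v$. Since these products generate $\mathcal B$, we obtain $R=\langle V_1,V_2^\top\rangle$. Put $A_k=(V_k+V_k^\top)/2$ and $B_k=(V_k-V_k^\top)/2$, and embed their separable ranges isometrically in $\ell^2$. Symmetric and antisymmetric kernels are orthogonal, which gives the formula for $R$ and the bound $\|A_k\|^2+\|B_k\|^2\le1-\|\Phi_k\|^2$. ∎

*Proof of Theorem 1(a).* Tightness follows from $\mathbb ES_k^2=1$. Given a subsequence that converges in law, choose $\mathcal U$ to contain it, and apply Lemma B.3. Append to $\Phi_k$ the coordinate $(1-\|\Phi_k\|^2-\|A_k\|^2-\|B_k\|^2)^{1/2}$, and append zeros if $I$ is finite. Append new independent standard normal coordinates to $\xi_k$ accordingly. The resulting elements are admissible. Given the original elements, the pair (1) has exactly the Gaussian law in Lemma B.3. ∎

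*Proof of Theorem 1(b).* Let $W$ be a countable family of independent standard normal variables, and let $f_\eta(w)=\langle\eta,w\rangle$ for unit vectors $\eta\in\ell^2$. The normalized fold sum $X_k$ has the same law as $W$. Among its coordinates, set aside a sequence $\xi_k$, one seed coordinate, and vectors $x_k^j,y_k^j\in\mathbb R^n$ for $j\ge1$, all disjoint. Generate $(\Phi_k,A_k,B_k)$ from its conditional law given $\xi_k$, using the seed.

Since $n$ is even, there is an orthogonal $n\times n$ matrix $O$ with $O^\top=-O$. Let $\hat\eta_k$ have the components
$$
\Phi_k,\qquad A_{kj}\,x_k^j/\|x_k^j\|,\qquad B_{kj}\,Oy_k^j/\|y_k^j\|
$$
on the corresponding coordinates, and zero elsewhere. This is a unit vector, so the score is standard normal.

Put $\zeta_j=\langle x_1^j,x_2^j\rangle/\|x_1^j\|$ and $\zeta_j'=\langle Oy_1^j,y_2^j\rangle/\|y_1^j\|$. These variables are i.i.d. standard normal and independent of the two admissible elements. With this choice $S_1=S_1^*$. By orthogonality across $j$,
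$$
\mathbb E(S_2-S_2^*)^2\le\mathbb E\big[\zeta_1^2\big(\|x_1^1\|/\|x_2^1\|-1\big)^2\big]\to0. \qquad∎
$$

### B.4 Proof of Theorem 2

**Lemma B.4.** *Under Assumption 1, Assumption 2 holds if and only if, for every $\mathcal U$, $\Phi_1$ is independent of $\xi_1$ and $R$ is almost surely constant.*

*Proof.* Coordinates outside $I$ vanish in both vectors of condition (i). That condition is therefore equivalent to the independence of $\Phi_1$ and $\xi_1$ for every $\mathcal U$. Assume this independence.

In the ultralimit, $N_k^d=N_k+\mu_k^d$, where $\mu_k^d$ is the part of the series $\mu_k$ with indices above $d$. Thus $\mathbb E[N_1^dN_2^d\mid\mathcal B]=R+\mu_1^d\mu_2^d$.

The variables $\Phi_{kj}\xi_{kl}$ are centered and orthogonal, with second moments $\lambda_j$. Let $u$ and $v$ be bounded by one and measurable with respect to $\mathcal F_1$ and $\mathcal F_2$. The Cauchy–Schwarz and Bessel inequalities give
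$$
|\mathbb E[uv\mu_1^d\mu_2^d]|=\Big|\sum_{j,l>d}\mathbb E[u\Phi_{1j}\xi_{1l}]\,\mathbb E[v\Phi_{2l}\xi_{2j}]\Big|\le\lambda_{d+1}\le\frac1d,
$$
and $\mathbb E[\mu_1^d\mu_2^d]=0$.

The supremum in $\kappa_{n,d}$ commutes with the ultralimit: use lifts in one direction and near-maximizers in the other. Therefore
$$
\Big|\lim_{\mathcal U}\kappa_{n,d}-\sup_{u,v}|\operatorname{Cov}(R,uv)|\Big|\le\frac1d
$$
for every $\mathcal U$. Since $R$ is $\mathcal B$-measurable, the supremum is zero exactly when $R$ is constant. ∎

*Proof of Theorem 2.* (a) Fix $\mathcal U$. By Lemma B.3,
$$
\mathbb Ee^{\mathrm i(aS_1+bS_2)}=\mathbb E\exp\Big\{\mathrm ia\mu_1+\mathrm ib\mu_2-\tfrac{a^2}2(1-\|\Phi_1\|^2)-\tfrac{b^2}2(1-\|\Phi_2\|^2)-abR\Big\}.
$$
By Lemma B.4, $R$ is constant. Moreover, given $(\Phi_1,\Phi_2)$, the variables $\mu_k$ are independent with laws $\mathcal N(0,\|\Phi_k\|^2)$. The expectation therefore equals $\exp\{-(a^2+b^2)/2-abR\}$. Uniform integrability of $S_1S_2$ gives $R=\lim_{\mathcal U}\rho_n$. The distance in the theorem thus vanishes along every $\mathcal U$.

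(b) For a diffuse learner, $I$ is empty, so $S_1+S_2\sim\mathcal N(0,2+2R)$ given $\mathcal B$. With $\rho=\lim_{\mathcal U}\rho_n=\mathbb ER$, the ultralimit $T$ satisfies
$$
\mathbb ET^4=3+\frac{3\operatorname{Var}R}{(1+\rho)^2}.
$$
If $T_n\leadsto\mathcal N(0,1)$, then $\operatorname{Var}R=0$ for every $\mathcal U$. By Fatou's lemma, the same holds if $\limsup\mathbb ET_n^4\le3$. Lemma B.4 and part (a) complete the proof. ∎

### B.5 Proof of Theorem 3

*Proof of part (a).* The moment bound gives Assumption 1. Fix $\mathcal U$, and put $\rho=\lim\rho_n$. I verify the two properties in Lemma B.4.

**Step 1. A conditional Stein identity.** This step adapts the expansion in Fava's proof. His Lemma B.1 gives, for $i\in\mathsf s_1$,
$$
\mathbb E\operatorname{Var}(S_1\mid\mathcal D_{-i})=\gamma_n/2,\qquad \mathbb Er_i=\rho_n,\qquad \mathbb Er_i^2\le n\gamma_n/4 .
$$
Hence $\bar r=m^{-1}\sum_{i\in\mathsf s_1}r_i$ satisfies $\operatorname{Var}\bar r\le\gamma_n/2+|\operatorname{Cov}(r_1,r_2)|\to0$.

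Fix $a,b\in\mathbb R$ and a finite combination $h=\sum_{j\in I}h_j\psi_j$, and let $Y=aS_1+bS_2+\mathbb G_1h$. For $i\in\mathsf s_1$, put $Y_i=\mathbb E[Y\mid\mathcal D_{-i}]$ and $\Delta_i=Y-Y_i$. Then $\mathbb E\Delta_i^2=O(\gamma_n+1/n)$, and
$$
c_i:=\sqrt m\,\mathbb E[F_2(W_i)\Delta_i\mid\mathcal D_{-i}]=ar_i+b+\langle h,F_2\rangle,\qquad \mathbb Ec_i^2\le m\,\mathbb E\Delta_i^2 .
$$
Let $v=v(\mathcal D_2)$ be bounded by one. Use $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^{2-2/p}$ and Hölder's inequality to get
$$
\begin{aligned}
\mathbb E[vS_2e^{\mathrm iY}]&=\frac1{\sqrt m}\sum_{i\in\mathsf s_1}\mathbb E\big[ve^{\mathrm iY_i}F_2(W_i)(e^{\mathrm i\Delta_i}-1)\big]\\
&=\frac{\mathrm i}m\sum_{i\in\mathsf s_1}\mathbb E[vc_ie^{\mathrm iY_i}]+O\big(\sqrt n\,(\gamma_n+1/n)^{1-1/p}\big).
\end{aligned}
$$
Replacing $Y_i$ by $Y$ costs at most $\mathbb E|c_i\Delta_i|\le\sqrt m\,\mathbb E\Delta_i^2$. Both errors vanish by (2).

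Write $\mathbb E'$ for conditional expectation given $\mathcal F_2$, and identify $h$ with its coefficients. In the ultralimit,
$$
\mathbb E'[S_2e^{\mathrm iY}]=\mathrm i\big(a\rho+b+\langle h,\Phi_2\rangle\big)\mathbb E'[e^{\mathrm iY}]. \tag{B.8}
$$

**Step 2. A shift identity.** By Lemma B.3, we may compute $\mathbb E'$ by fixing the variables of fold 2 and integrating the Gaussian law over those of fold 1. By continuity, outside one null set, (B.8) holds for all $a,b$ and all $h\in\ell^2(I)$.

Equation (B.8) is a linear differential equation in $b$ for $\mathbb E'[e^{\mathrm iY}]$. The variables $S_k$ are standard normal, so their conditional exponential moments are almost surely finite. Solving the equation and continuing analytically gives
$$
\mathbb E'e^{aS_1+bS_2+\langle h,\xi_1\rangle}=e^{b^2/2+ab\rho+b\langle h,\Phi_2\rangle}\,\mathbb E'e^{aS_1+\langle h,\xi_1\rangle}.
$$
Put $\Lambda_a=e^{a\mu_1-a^2\|\Phi_1\|^2/2}$ and $\mathcal E_h=e^{\langle h,\xi_1\rangle-\|h\|^2/2}$. Conditioning on $\mathcal B$ turns the last display into
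$$
\mathbb E'[\Lambda_ae^{ab(R-\rho)}\mathcal E_{h+b\Phi_2}]=\mathbb E'[\Lambda_a\mathcal E_h].
$$
Apply this with $(h+b\Phi_2,-b)$ in place of $(h,b)$ to obtain
$$
\mathbb E'[\Lambda_a\mathcal E_{h+b\Phi_2}]=\mathbb E'[\Lambda_ae^{-ab(R-\rho)}\mathcal E_h]. \tag{B.9}
$$

**Step 3. No feedback.** Assume that $I$ is nonempty, since otherwise there is nothing to prove. Fix $d\in I$ and a multi-index $\nu$ of degree $k$ in the first $d$ coordinates. The function $m_\nu(h)=\mathbb E[\Phi_1^\nu\mathcal E_h]$ is continuous on $\ell^2(I)$ and bounded by one. I show that it is constant.

Let $\Gamma(h;\xi_2)$ be the $k$-th derivative of $\mathbb E'[\Lambda_a\mathcal E_h]$ in $a$ at zero. By (B.9), $b\mapsto\Gamma(h+b\Phi_2;\xi_2)$ is a polynomial of degree at most $k$. Write $\nabla_\phi g(h)=g(h+\phi)-g(h)$. Then, almost surely,
$$
\nabla_{b\Phi_2}^{k+1}\Gamma(\cdot\,;\xi_2)=0\quad\text{for all }b. \tag{B.10}
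$$

Split $\xi_2=(y,y'')$, where $y$ holds the first $d$ coordinates, and condition on $y''$. The function $\Gamma(h;y,y'')$ is a polynomial in $y$ of degree at most $k$, and the coefficient of $y^\nu$ is $(k!/\nu!)\,m_\nu(h)$.

Draw $N=\binom{d+k}{k}$ independent pairs $(y_l,\phi_l)$ from the conditional law of $(y,\Phi_2)$. The $y_l$ are standard Gaussian, so polynomial interpolation of degree $k$ at these points is almost surely unique. Hence $m_\nu$ is a linear combination of the functions $\Gamma(\cdot\,;y_l,y'')$. Difference operators commute, so (B.10) gives, almost surely,
$$
\prod_{l=1}^N\nabla_{b\phi_l}^{k+1}\,m_\nu=0\quad\text{for all }b .
$$

By continuity, this identity holds whenever every $\phi_l$ lies in the support of the conditional law of $\Phi_2$. Take them all equal to one point $\phi$ of that support. Then $t\mapsto m_\nu(h+tb\phi)$ is a bounded polynomial on the integers, so it is constant.

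The directions along which $m_\nu$ is constant therefore form a closed subspace that contains $\Phi_2$ almost surely. This subspace is all of $\ell^2(I)$, because $\mathbb E\langle\Phi_2,h\rangle^2=\sum_j\lambda_jh_j^2>0$ for $h\ne0$. Thus
$$
\mathbb E[\Phi_1^\nu e^{\langle h,\xi_1\rangle}]=\mathbb E[\Phi_1^\nu]\,\mathbb E[e^{\langle h,\xi_1\rangle}]\quad\text{for all }\nu,h.
$$
Since $\Phi_1$ is bounded, it is independent of $\xi_1$.

**Step 4. Constant correlation.** Take $h=0$ and $a=1$ in (B.9). The variable $\Lambda_1$ depends on fold 1 only through $\Phi_1$, so by Step 3 the left side does not depend on $b$. Differentiating twice at $b=0$ gives $\mathbb E'[\Lambda_1(R-\rho)^2]=0$. Hence $R=\rho$ almost surely. ∎

*Proof of part (b).* **Step 1. Construction.** Let $W=(\varepsilon,\varepsilon',U)$ consist of two fair signs and a uniform variable on $[0,1]$, all independent. Fix $c>0$. For large $m$, define $q$ by $q^{1-1/p}=c/\sqrt m$, and put $\iota=1\{U\le q\}$. Let
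$$
g=\varepsilon\{q^{-1/p}\iota+\beta(1-\iota)\},\qquad \vartheta=\varepsilon\{\tfrac{2\pi}3\iota-s(1-\iota)\}.
$$
Here $\beta>0$ is chosen so that $Pg^2=1$, and $s\in(0,\pi/2)$ solves $\beta(1-q)\sin s=q^{1-1/p}\sin(2\pi/3)$. Then $\beta\to1$, $\sqrt m\,s\to t:=c\sqrt3/2$, and
$$
P(ge^{\pm\mathrm i\vartheta})=P(\varepsilon'e^{\pm\mathrm i\vartheta})=0. \tag{B.11}
$$
Define the learner by
$$
F_k=g\cos\phi_k+\varepsilon'\sin\phi_k,\qquad \phi_k=\frac\pi6+\sum_{i\in\mathsf s_k}\vartheta(W_i).
$$

**Step 2. The hypotheses.** The score is standardized and bounded in $L^p$. As a function of $W_i$, $i\in\mathsf s_1$, the statistic $S_1$ is a linear combination of $e^{\pm\mathrm i\vartheta(W_i)}$. So (B.11) and fold symmetry give $r_i\equiv0$, and hence $\rho_n=0$.

Moreover, $\gamma_n\le2P\vartheta^2\le9q+2s^2$. It follows that
$$
\limsup n^{1/(2-2/p)}\gamma_n\le9(2c^2)^{1/(2-2/p)},
$$
which is at most $\delta$ for small $c$.

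**Step 3. The limit.** We have $mq\to\infty$, while the observations with $\iota=1$ contribute variance $q^{1-2/p}\to0$ to $\mathbb G_kg$. Conditioning on the indicators shows that
$$
\Big(\mathbb G_kg,\ \mathbb G_k\varepsilon',\ \sum_{i\in\mathsf s_k}\varepsilon_i\iota_i\bmod3\Big)\leadsto(x_k,x_k',\Theta_k).
$$
The limit has independent components, with $x_k,x_k'$ standard normal and $\Theta_k$ uniform on $\{0,1,2\}$. In the limit, modulo $2\pi$ in the angle,
$$
\phi_k=\frac\pi6+\frac{2\pi}3\Theta_k-tx_k,\qquad S_k=x_{3-k}\cos\phi_k+x_{3-k}'\sin\phi_k .
$$

Let $\mathrm{He}_j$ be the Hermite polynomials, and put $M_{jl}=\mathbb E[\cos^j(\phi_1)\,\mathrm{He}_l(x_1)]$. Integrating out $x_1'$ and $x_2'$ gives $\mathbb E[\mathrm{He}_j(S_1)\mathrm{He}_l(S_2)]=M_{jl}M_{lj}$.

The average of $\cos^j\phi_1$ over $\Theta_1$ is constant for $j\le2$, and equals $\frac14\sin(3tx_1)$ for $j=3$. Hence $M_{jl}=0$ for $j\le2$ and $l\ge1$, while $M_{33}=-\frac14(3t)^3e^{-9t^2/2}$. The Hermite addition formula now gives
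$$
\mathbb E\,\mathrm{He}_6\Big(\frac{S_1+S_2}{\sqrt2}\Big)=\frac18\binom63M_{33}^2>0 .
$$
The limit of $T_n$ has mean zero and variance one, so it is not normal. ∎

### B.6 Proof of Theorem 4

By Assumption 1 and the conditional weak law, $\hat\sigma_k/\sigma_k\to_p1$. Put $w=\sigma_1/(\sigma_1+\sigma_2)$. For $r$ bounded away from $-1$, the studentized statistic behind $\mathrm{CI}(r)$ equals
$$
\frac{wS_1+(1-w)S_2}{\{w^2+(1-w)^2+2rw(1-w)\}^{1/2}}+o_p(1). \tag{B.12}
$$
If $\sigma_1/\sigma_2\to_p1$, part (a) follows from Theorem 2(a).

Now let the learner be diffuse, and fix $\mathcal U$. I first show that the ultralimit of $w$ is $\mathcal B$-measurable. Partition $(0,\infty)$ into at most $2N+1$ cells, each a single point or an interval of probability at most $1/N$ under the law of $\sigma_k$. The function $w$ takes values in $[0,1]$ and is monotone in each of its two independent arguments. Rounding each argument to a fixed point of its cell therefore changes $w$ by at most $2/N$ in $L^1$. The rounded variable is a function of one finite label per fold, so its ultralimit is $\mathcal B$-measurable. Letting $N\to\infty$ proves the claim.

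By Lemma B.3, given $\mathcal B$, the limit of the numerator in (B.12) is centered Gaussian with variance $w^2+(1-w)^2+2Rw(1-w)$. Under Assumption 2, $R=\lim_{\mathcal U}\rho_n$, which proves part (a). In general $R\le1$, which proves the coverage claim in part (b).

For sharpness, take $\hat\eta_k=X_k/\|X_k\|$ in the Gaussian model of Example 1. This learner is diffuse, $\sigma_k=1$, and $S_1-S_2\to_p0$. For $-1<r<1$, the statistic (B.12) converges to $\mathcal N(0,2/(1+r))$, so $\mathrm{CI}(r)$ undercovers. The case $r=-1$ follows because the intervals are nested. ∎
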